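# Pre-smoothing Can Improve on Bias-Corrected Dissimilarities for Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of squared distances among $N$ signal curves, each observed with noise at $n$ points. For independent normal errors and a projection smoother, Hitchcock, Casella and Booth (2006) proved that a James–Stein estimator dominates the distance between the raw curves. We find exactly which shrinkage constants have this property. We then turn to a much stronger competitor, the unbiased estimator truncated at zero.

When $N$ and $n$ exceed fixed thresholds and a shrinking linear smoother uses a small fraction of the degrees of freedom, a pooled shrinkage estimator has smaller total risk than this competitor for all signals. It still beats the raw distance for every pair. For smooth signals at bounded distances, its excess risk over the smoother is a vanishing fraction of the risk of the unbiased estimator as $N$ and $n$ grow.

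The errors may be heteroscedastic, dependent and non-normal. We assume that they have a known law, have covariance eigenvalues in a fixed positive interval, and are linear in independent innovations with zero skewness and bounded sixteenth moments. For normal errors, a lower bound identifies the order of the number of curves that must be pooled.

KEY WORDS: Dissimilarity measures; Domination; Noncentrality parameter; Quadratic functional; Smoothing; Stein estimation.

## 1 Introduction

Clustering and multidimensional scaling often see a data set only through its matrix of dissimilarities. When the objects are noisy curves, every entry of that matrix is an estimate, and it is natural to ask whether the curves should be smoothed first. Smoothing removes noise, but it may also remove the features that distinguish two curves.

Hitchcock, Casella and Booth (2006), henceforth HCB, gave a decision-theoretic answer. They shrank the difference of two curves toward its projection on a space of smooth functions. With independent normal errors, the squared length of the result dominates the observed squared distance. Later studies of smoothing in functional clustering include Hitchcock, Booth and Casella (2007) and Tzeng, Hennig, Li and Lin (2018).

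The observed squared distance, however, has a large known bias. Subtracting that bias and truncating at zero improves on it with no smoothing at all. We therefore ask whether the benefit of smoothing can be obtained without ever losing to this corrected estimator.

We show that it can, in total risk over all pairs, once there are enough curves and measurement points and the smoother has relatively few degrees of freedom. Our estimator keeps the pairwise domination proved by HCB. The smoother need not be a projection, and normality and independence are replaced by the moment and eigenvalue bounds of Section 2. The amount of smoothing is chosen from many curves at once, and a lower bound shows that such pooling is necessary.

Section 2 sets out the models and estimators. Section 3.1 gives the exact form of HCB's theorem. Section 3.2 contains the main result, which Section 3.3 extends to estimated variances. Dependent errors are treated in Section 4, and the size of the improvement in Section 5. A discussion follows in Section 6, and the appendices hold the remaining calculations.

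## 2 Models and Dissimilarity Estimators

We observe $y_i=\mu_i+\epsilon_i\in\mathbb R^n$, $i=1,\dots,N$, where $\mu_i$ is a discretized signal curve on $[0,T]$. Write $|x|$ for the Euclidean norm and $\|X\|_q=(E|X|^q)^{1/q}$. Positive and negative parts $x_+,x_-\ge0$ are taken coordinatewise.

**Condition A.** We have $\epsilon_i=H_iz_i$, where the $Nn$ components of $z_1,\dots,z_N$ are independent and each satisfies
$$Ez=Ez^3=0,\qquad Ez^2=1,\qquad \|z\|_{16}\le K .$$
The eigenvalues of each $\Sigma_i=H_iH_i'$ lie in $[1,K]$.

The lower bound 1 fixes the unit of measurement. In the *discrete noise model*, $H_i=\sigma_iI$. In the *functional noise model*, $\Sigma_i$ comes from a process such as the Ornstein–Uhlenbeck process. The error law is known unless we say otherwise. Throughout, $C$ denotes a positive constant depending only on $K$, whose value may change from line to line.

Let $S$ be a shrinking smoother, that is, a matrix with singular values in $[0,1]$. Put $k=\operatorname{tr}(S'S)$ and $A=I-S'S$. For a projection, $k$ is the rank.

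There are $M=\binom N2$ pairs $\alpha=\{i,j\}$. Let $\theta_\alpha=\mu_i-\mu_j$, $\hat\theta_\alpha=y_i-y_j$ and $\Sigma_\alpha=\Sigma_i+\Sigma_j$. We omit the quadrature factor $T/n$, so that the true and observed dissimilarities are $d_\alpha=|\theta_\alpha|^2$ and $\hat d_\alpha=|\hat\theta_\alpha|^2$. The bias-corrected raw, smoothed and residual dissimilarities are
$$U_\alpha=\hat d_\alpha-\operatorname{tr}\Sigma_\alpha,\qquad P_\alpha=|S\hat\theta_\alpha|^2-\operatorname{tr}(S'S\Sigma_\alpha),\qquad V_\alpha=U_\alpha-P_\alpha .$$
Their means are $d_\alpha$, $p_\alpha=|S\theta_\alpha|^2$ and $v_\alpha=d_\alpha-p_\alpha\ge0$.

Symbols without a subscript denote vectors in $\mathbb R^M$, except where a single pair is under discussion. The total risk of an estimator $\delta$ is $R(\delta)=E|\delta-d|^2$. Clearly $R(U_+)\le R(U)<R(\hat d)$.

## 3 Case I: The Discrete Noise Model

### 3.1 The Pairwise James–Stein Estimator

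Consider one pair, scaled so that $\hat\theta\sim N(\theta,I)$, and let $S$ be an orthogonal projection. Put $m=n-k$, $\hat q_1=|(I-S)\hat\theta|^2$ and $\hat q_2=|S\hat\theta|^2$. Shrinkage toward a linear smoother was studied for mean estimation by Li and Hwang (1984). The dissimilarity estimator of HCB is
$$\hat d^{(JS)}=\left|S\hat\theta+\left(1-\frac a{\hat q_1}\right)(I-S)\hat\theta\right|^2=\hat d-2a+\frac{a^2}{\hat q_1}.$$
Their Theorem 1 states that it dominates $\hat d$ for all $a$ in some interval $(0,r)$.

**Theorem 1** *In this setting, let $m>4$ and $a>0$. Then $\hat d^{(JS)}$ dominates $\hat d$ if and only if*
$$4(n-a)\ \ge\ a\left(\frac{a^2}{(m-2)(m-4)}+\frac{2(n-2)-4a}{m-2}\right)_+ . \tag{1}$$

*Proof of Theorem 1:* Let $q_1=|(I-S)\theta|^2$. Since $\hat q_1$ and $\hat q_2$ are independent, the risk difference is
$$\Delta=4a(a-n)+a^2E\left[\frac{a^2}{\hat q_1^2}+\frac{2(k-2a)}{\hat q_1}+2\left(1-\frac{q_1}{\hat q_1}\right)\right].$$
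Represent $\hat q_1$ as $\chi^2_{m+2J}$, where $J$ is Poisson with mean $q_1/2$. Using $E[q_1f(J)]=E[2Jf(J-1)]$, we obtain
$$\Delta=4a(a-n)+a^2E\psi(m-4+2J),\qquad \psi(x)=\frac{a^2/2+2(m-4)}{x}-\frac{a^2/2+4a-2k}{x+2}.$$
On $(0,\infty)$ the function $x^2\psi'(x)$ starts negative and changes sign at most once. Also $\psi(\infty)=0$. Hence $\psi(x)<\psi(m-4)_+$ for $x>m-4$.

Taking $q_1=0$ and $q_1\to\infty$ gives $\sup\Delta=4a(a-n)+a^2\psi(m-4)_+$, and the supremum is not attained at any $q_1>0$. It is nonpositive exactly when (1) holds. □

In particular $a\le n$ is necessary. For $n=20$ and $k=5$, the value $a=20$ satisfies (1) and exceeds the endpoint 19.0 in Table 1 of HCB's June 2005 manuscript. The other endpoints in that table exceed $n$ and are too large, because the bound preceding their equation (10) requires $2a\le m$. Their existence statement is unaffected.

When $n>32$, no choice of $a$ makes $\hat d^{(JS)}$ dominate $U$. Its excess risk over $U$ is $\Delta+n^2$, which tends to $(2a-n)^2$ as $q_1\to\infty$, so we would need $a=n/2$. At $\theta=0$ the bias then exceeds $n/4$, whereas $U$ has risk $2n$.

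### 3.2 Pooled Estimation for Known Variances

For one pair with normal errors, we are estimating a noncentrality parameter. Neff and Strawderman (1976) gave estimators dominating $U$, and Saxena and Alam (1982) showed that $U_+$ dominates the maximum likelihood estimator. Chow (1987) proved $U_+$ inadmissible, and Shao and Strawderman (1995) found explicit improvements. For a Wishart noncentrality matrix, Leung (1994) improved on the unbiased estimator by a trace correction. In a different noise model, Zhang, Wahba and Yuan (2016) subtracted a constant from the observed dissimilarities and projected onto the cone $\mathcal E$ of squared Euclidean distance vectors.

We first show that, with three or more curves, $U$, $U_+$ and the projection of $U$ onto $\mathcal E$ can each be improved by a margin that does not depend on the signals. This margin will pay for the cost of smoothing. The idea of shrinking a cone projection comes from restricted normal mean estimation (Sengupta and Sen 1991). Both theorems of this subsection are stated under Condition A, so that they also serve in Section 4.

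Let $\xi=V-v$ and $\zeta=P-p$. Let $\xi^0_\alpha$ be the value of $V_\alpha$ when $\theta_\alpha$ is replaced by zero, and put
$$\omega_\alpha=E(\xi^0_\alpha)_+^2,\qquad \omega=\sum_\alpha\omega_\alpha .$$
The following facts are proved in Appendix A.

**Lemma 1** *Under Condition A:*

1. *$\|\xi_\alpha\|_8\le C\sqrt{n+v_\alpha}$, $\ \|\zeta_\alpha\|_8\le C\sqrt{k+p_\alpha}$, and $\|\xi_\alpha-\xi^0_\alpha\|_2\le C\sqrt{v_\alpha}$.*
2. *$|E\xi_\alpha\zeta_\alpha|\le C\sqrt{(k+v_\alpha)(n+d_\alpha)}$.*
3. *If $k\le n/4$, then $n/C\le\omega_\alpha\le Cn$.*
4. *If each $f_\alpha$ is a centered function of the data on the two curves in $\alpha$, then $\|\sum f_\alpha\|_q^2\le CN\sum\|f_\alpha\|_q^2$ for $2\le q\le8$.*

**Theorem 2** *Assume Condition A, with $N\ge3$ and $n\ge1$. Let $\Pi$ be the projection of $U$ onto any closed convex cone containing $\mathcal E$. There is $b_0>0$, depending only on $K$, such that for $0<b\le b_0/N^2$ and all signals,*
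$$R\big((1-b/|\Pi|)_+\Pi\big)\le R(\Pi)-bb_0/N^2 .$$

*Proof of Theorem 2:* The loss difference is at most $b^2-2b(|\Pi|-|d|)$. When $|\Pi|\ge b$ this follows from the Cauchy–Schwarz inequality. When $|\Pi|<b$ the difference is at most $2|\Pi||d|-|\Pi|^2$, which obeys the same bound. It therefore suffices to show that
$$\gamma:=E|\Pi|-|d|\ge b_0/N^2 .$$

Let $u=d/|d|$, or $u=\mathbf 1/\sqrt M$ if $d=0$. Then $u\in\mathcal E$. Write $x^\perp=x-(u'x)u$. A cone projection satisfies $w'(U-\Pi)\le0$ for all $w$ in the cone, so
$$J_1=|\Pi|-u'\Pi\ge0,\qquad J_2=-u'(U-\Pi)\ge0,\qquad E(J_1+J_2)=\gamma .$$
For any unit vector $w\in\mathcal E$,
$$w'U^\perp=w'\Pi^\perp+w'(U-\Pi)+(w'u)J_2\le\sqrt{2|\Pi|J_1}+J_2 .$$
Since $EU^\perp=0$, it follows that
$$E|w'U^\perp|\le2\beta,\qquad \beta=\sqrt{2\gamma(|d|+\gamma)}+\gamma .$$

For a set $I$ of curves, let $w^I\in\mathcal E$ be the indicator of the pairs with exactly one member in $I$. The coordinate vector of $\{i,j\}$ is $(w^{\{i\}}+w^{\{j\}}-w^{\{i,j\}})/2$, and each of these three vectors has length at most $\sqrt{2N}$. Hence
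$$E|U_\alpha^\perp|\le3\sqrt{2N}\,\beta\quad\text{for every }\alpha. \tag{2}$$

Label the curves so that $d_{12}$ is the largest dissimilarity and $d_{13}\ge d_{23}$. Then $d_{13}\ge d_{12}/4$. With $t=u_{13}/u_{12}\in[0,1]$, put
$$\ell=U_{13}-tU_{12}=U^\perp_{13}-tU^\perp_{12}.$$
This centered variable is the sum of three uncorrelated terms: a function of $(\epsilon_1,\epsilon_2)$, the term $2(\mu_3-\mu_1)'\epsilon_3+|\epsilon_3|^2$, and the term $-2\epsilon_1'\epsilon_3$. The last two have variances at least $4d_{13}$ and $4n$.

Lemma 1 gives $\|\ell\|_4\le C\sqrt{n+d_{12}}$. By Hölder's inequality,
$$E|\ell|\ge\|\ell\|_2^3/\|\ell\|_4^2\ge\sqrt{n+d_{12}}\,/C .$$
Combining this with (2) and $d_{12}\ge|d|/N$ yields $1+|d|/N\le CN(\gamma^2+\gamma|d|)$. Thus $\gamma\ge1/(CN^2)$. □

We now bring in the smoother. Choose $a\in[1.25\,\omega,1.75\,\omega]$, put $b=n^{-1/4}$, and define
$$\delta^0=\left(1-\frac b{|U_+|}\right)_+U_+,\qquad s=\sum_\alpha\left\{(V_\alpha)_+^2+(U_\alpha-2Kn)_+^2\right\},$$
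$$\phi=\min(1,a/s)^2,\qquad \tilde d=\phi P_++(1-\phi)\delta^0 . \tag{3}$$
The statistic $s$ is large when the smoother removes real differences or when some curves are very far apart. For independent normal errors with common variance $\sigma^2$, the central limit theorem gives $\omega\sim4Mn\sigma^4$ as $n\to\infty$ and $k/n\to0$. One may then take $a=6Mn\sigma^4$.

Let $g=\min(N,\lfloor\log^2n\rfloor)$. If $N=g$, the *pooled estimator* is (3). If $N>g$, we apply (3) to every subset of $g$ curves and let $\tilde d_\alpha$ be the average over the subsets containing $\alpha$.

**Theorem 3** *Assume Condition A, and let $S$ be any shrinking smoother. There are positive constants $N_0,n_0,\kappa,C$, depending only on $K$, such that the following hold when $N\ge N_0$, $n\ge n_0$ and $k\le\kappa n$.*

*(a) For all signals, $R(\tilde d)<R(U_+)$.*

*(b) For all signals and every pair, $E(\tilde d_\alpha-d_\alpha)^2<E(\hat d_\alpha-d_\alpha)^2$.*

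*(c) If $v_\alpha\le\kappa\sqrt n$ and $d_\alpha\le Kn$ for every pair, then*
$$R(\tilde d)\le R(P_+)+CMn/g .$$
*If also $E\exp(z^2/K^2)\le2$ for every innovation, the last term can be replaced by $CMn\,e^{-g/C}$.*

Part (b) is the conclusion of HCB's theorem. In part (c), the bound on $d_\alpha$ says that the $L_2$ distances are bounded, and $K$ may be enlarged to accommodate any given bound. For a projection, the bound on $v_\alpha$ says that each difference curve is approximated with mean squared error at most $\kappa/\sqrt n$. The remainder should be compared with $R(U)\ge4Mn$.

*Proof of Theorem 3:* Every pair lies in the same number of subsets of size $g$. By Jensen's inequality it is enough to treat $N=g$, so assume $N_0\le N\le\log^2n$. We choose $\kappa$ first, then $N_0$, then $n_0$.

Let $Z\in\mathbb R^{2M}$ have coordinates $V_\alpha$ and $U_\alpha-2Kn$, so that $s=|Z_+|^2$. Put
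$$\lambda=(EZ)_+,\qquad r=|\lambda|,\qquad \eta=Z-EZ,\qquad Y=1+|\xi|+|\zeta| .$$
Since $(V_\alpha)_-\le|\xi_\alpha|$ and $|\delta^0-U_+|\le1$,
$$|\sqrt s-r|\le|\eta|\le2Y,\qquad|\delta^0-P_+|\le\sqrt s+Y,\qquad|\delta^0-d|\le Y .$$
The loss difference between $\tilde d$ and $\delta^0$ is
$$D=\phi^2|\delta^0-P_+|^2-2\phi(\delta^0-P_+)'(\delta^0-d). \tag{4}$$
Both $D$ and the contribution of any one pair to it are bounded in absolute value by $4\Xi$, where
$$\Xi=\phi^2s+\phi\sqrt s\,Y+\phi Y^2\le2(a+Y^2).$$
The last inequality uses $\phi s\le a$. By Lemma 1, $Mn/C\le a\le CMn$.

*Step 1: $r>\kappa n$.* Here $n+d_\alpha\le Cr$, so $\|Y\|_8\le C\sqrt{Mr}$. Also $a\le r^2$ for large $n$.

If $Y\le r/4$, then $\sqrt s\ge r/2$ and
$$\Xi\le\phi\sqrt s\,(\sqrt a+2Y)\le8a^2r^{-3}(\sqrt a+2Y).$$
If $Y>r/4$, then $\Xi\le CY^2\le CY^8/r^6$. Taking expectations,
$$E\Xi\le CM^{5/2}n^2r^{-5/2}+CM^4r^{-2}\le CM^4n^{-1/2}. \tag{5}$$

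*Step 2: $r\le\kappa n$.* Here $v_\alpha\le\kappa n$ and $d_\alpha\le(2K+1)n$. All coordinates of $\xi$, $\zeta$ and $\eta$ therefore have $L^8$ norm at most $C\sqrt n$, and $E\Xi\le CMn$. We show that $ED<0$.

Let $W=U_+-P_+$ and
$$G_\alpha=2W_\alpha\{(U_\alpha)_+-d_\alpha\}-(W_\alpha)_-^2,\qquad G=\sum_\alpha G_\alpha-6(\sqrt s+Y).$$
Since $|\delta^0-U_+|\le1$, (4) gives
$$D\le\phi^2|W|^2-2\phi W'(U_+-d)+6\phi(\sqrt s+Y).$$
Now $\phi^2|W|^2\le\phi^2s+\phi|W_-|^2$, so
$$D\le\phi(a-G). \tag{6}$$
Appendix B shows that, for $n\ge\kappa^{-3}$ and with $C$ independent of $\kappa$,
$$EG_\alpha\ge2\omega_\alpha-C\sqrt\kappa\,n,\qquad E(\xi_\alpha)_+^2\ge\omega_\alpha-C\sqrt\kappa\,n . \tag{7}$$
Take $\kappa$ small enough that the right sides are at least $1.95\,\omega_\alpha$ and $\omega_\alpha/2$.

Let $\bar s=Es$. Jensen's inequality gives $\bar s\ge r^2$, and (7) gives $\bar s\ge\omega/2$. Hence
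$$(r^2+Mn)/C\le\bar s\le C(r^2+Mn),\qquad\|\sqrt s+Y\|_4\le C\sqrt{\bar s}\le Cn .$$
In particular, $EG\ge1.9\,\omega$ when $N_0$ is large.

We also have $|G_\alpha|\le2|V_\alpha||\xi_\alpha+\zeta_\alpha|+\xi_\alpha^2$, and each coordinate of $Z$ satisfies $|(Z_l)_+^2-\lambda_l^2|\le|\eta_l|(2\lambda_l+|\eta_l|)$. Part 4 of Lemma 1 now gives
$$\|G-EG\|_4+\|s-\bar s\|_4\le C\sqrt{Nn\bar s},\qquad\|\lambda'\eta\|_8\le Cr\sqrt{Nn}. \tag{8}$$

Put $\bar\phi=\min(1,a/\bar s)^2$, which is within a constant factor of $(Mn/\bar s)^2$. Since $\Pr(s\le2\bar s)\ge1/2$, we have $E\phi\ge\bar\phi/8$.

Let $B$ be the event $\max(s,a)<r^2/4$. Outside $B$ we have $\max(s,a)\ge\bar s/C$, and therefore
$$\phi\le C\bar\phi,\qquad|\phi-\bar\phi|\le C\bar\phi\,|s-\bar s|/\bar s . \tag{9}$$
If $B$ is nonempty, then $r^2\ge\bar s/C$. Moreover $r\sqrt s\ge\lambda'Z=r^2+\lambda'\eta$, so $B$ implies $|\lambda'\eta|>r^2/2$. By (8),
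$$\Pr(B)\le C(Nn/\bar s)^4 . \tag{10}$$
Apply the Cauchy–Schwarz inequality outside $B$ and Hölder's inequality on $B$:
$$E|(\phi-\bar\phi)(G-EG)|\le C\bar\phi Nn+C\sqrt{Nn\bar s}\,(Nn/\bar s)^3\le C\bar\phi Nn .$$
Together with (6), this yields
$$ED\le\bar\phi\,(-0.15\,\omega/8+CNn). \tag{11}$$
Since $\omega\ge Mn/C$, the right side is negative for $N\ge N_0$.

*Step 3: part (a).* For large $n$, Theorem 2 applies with $\Pi=U_+$ and $b=n^{-1/4}$. By (5) and (11), for all signals,
$$R(\tilde d)-R(U_+)\le CM^4n^{-1/2}-b_0n^{-1/4}N^{-2}.$$
This is negative for $n\ge n_0$, because $N\le\log^2n$.

*Step 4: part (b).* Let $h=U_+-\delta^0=bU_+/\max(b,|U_+|)$. Since $h_\alpha=0$ when $U_\alpha\le0$,
$$E(\delta^0_\alpha-d_\alpha)^2\le\operatorname{Var}U_\alpha+1-2\operatorname{Cov}(h_\alpha,U_\alpha).$$
If $|d|<n$, the covariance is at most $C\sqrt n$ in absolute value. If $|d|\ge n$, then $\big|h-bd/|d|\big|\le2|U-d|/|d|$, so its absolute value is at most $2E|U-d|^2/|d|\le CM$.

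Steps 1 and 2 both give $E\Xi\le CMn$. Hence
$$E(\tilde d_\alpha-d_\alpha)^2\le\operatorname{Var}U_\alpha+CMn .$$
The risk of $\hat d_\alpha$ is at least $\operatorname{Var}U_\alpha+4n^2$, which is larger for $n\ge n_0$.

*Step 5: part (c).* Now $r\le\kappa\sqrt{Mn}$, so Step 2 applies. By Lemma 1,
$$\|(V_\alpha)_+\|_2\le\sqrt{\omega_\alpha}+\kappa\sqrt n+Cn^{1/4},\qquad E(U_\alpha-2Kn)_+^2\le\frac{E(U_\alpha-d_\alpha)^4}{(Kn)^2}\le C .$$
Thus $\bar s\le1.1\,\omega$ if $\kappa$ is small and $n$ is large.

By convexity, $|\tilde d-d|^2\le|P_+-d|^2+Y^2\,1(s>a)$. Therefore
$$R(\tilde d)\le R(P_+)+CMn\Pr(s>1.25\,\omega)^{1/2}.$$
By (8), the probability is at most $C/N^2$. Under the exponential moment condition, Appendix B bounds it by $Ce^{-N/C}$. □

### 3.3 Extension to Unknown Variances

Suppose that $H_i=\sigma_iI$, that the law of the innovations is known, and that the $\sigma_i^2\in[1,K]$ are unknown. Following HCB, assume that we have estimates with $\nu\hat\sigma_i^2/\sigma_i^2\sim\chi^2_\nu$, independent of the curves. We also take them to be mutually independent.

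Substitute $\hat\sigma_i^2$ for $\sigma_i^2$ in $U$, $P$ and $V$. The quantity $\omega$, now defined from the new $V$, is a known function of the variances. Let $\hat\omega$ be its value at the estimates clipped to $[1,K]$, and use $\hat a=1.5\,\hat\omega$ in (3).

**Theorem 4** *Assume Condition A and $\nu\ge n/K$. With these substitutions, Theorems 2 and 3 remain true, with new constants depending only on $K$.*

The argument is a perturbation of the preceding one and is given in Appendix C.

## 4 Case II: The Functional Noise Model

For dependent normal errors, HCB stated domination results for large $n$. We first settle, for every $n$, when the positive-part estimator that they recommend dominates $\hat d$.

For one pair, let $\hat\theta\sim N(\theta,\sigma^2\Sigma)$ with $\Sigma$ positive definite. Let $S$ be an orthogonal projection of rank $k<n$, and let $\nu\hat\sigma^2/\sigma^2\sim\chi^2_\nu$ independently of $\hat\theta$. A known variance corresponds to $\nu=\infty$. The estimator is
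$$\hat d_+^{(JS)}=\hat q_2+(\hat q_1-a\hat\sigma^2)_+^2/\hat q_1 .$$

**Theorem 5** *For $a>0$, the estimator $\hat d^{(JS)}_+$ dominates $\hat d$ if and only if*
$$S\Sigma=\Sigma S\qquad\text{and}\qquad a\le\frac{\nu}{\nu+2}\operatorname{tr}\Sigma .$$
*If $S\Sigma\ne\Sigma S$, the risk difference is unbounded above in $\theta$.*

*Proof of Theorem 5:* Put $t=a\hat\sigma^2$, $\tau=\sigma^2\operatorname{tr}\Sigma$ and $e=\hat\theta-\theta$. Then $\hat d_+^{(JS)}=\hat d-f$, where $f=\hat q_1$ if $\hat q_1\le t$ and $f=2t-t^2/\hat q_1$ otherwise. The risk difference is
$$\Delta(\theta)=E[f^2-2f(\hat d-d)]=E[f^2-2f|e|^2-4f\theta'e].$$
The stated bound on $a$ is equivalent to $E[t(t-\tau)]\le0$.

Suppose both conditions hold. Then $\hat q_1$ and $\hat q_2$ are independent. Since $f$ increases with $\hat q_1$, we have $E[f(\hat d-d)\mid t]\ge\tau E[f\mid t]$. Also $0<f<2t$ almost surely, and $H(t)=E[f\mid t]/t$ is nonincreasing. Therefore
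$$\Delta<2E[t(t-\tau)H(t)]\le2H(\tau)E[t(t-\tau)]\le0 .$$

Next let $\theta=xw$, where $|w|=1$, $Sw=0$ and $x\to\infty$. We have $0\le2t-f\le\min(2t,t^2/\hat q_1)$, and $\hat q_1\ge x^2/4$ unless $|e|>x/2$. Thus $E[f\theta'e]=-E[(2t-f)\theta'e]\to0$, and $\Delta\to4E[t(t-\tau)]$. This proves that the bound on $a$ is necessary.

Finally, suppose $S\Sigma\ne\Sigma S$. Choose $u=Su$ with $w=(I-S)\Sigma u\ne0$. The function $F(\theta)=E_\theta f$ depends only on $(I-S)\theta$, and differentiation of the normal density gives $E[fe]=\sigma^2\Sigma\nabla F$. Since $F(xw)\to2Et>F(0)$, there is an $x$ with $w'\nabla F(xw)>0$. For that $x$,
$$\Delta(xw-yu)=\Delta(xw)+4y\sigma^2w'\nabla F(xw)\to\infty\quad\text{as }y\to\infty .\qquad\square$$

When $n-k>4$, the last paragraph also applies without the positive part. Theorems 3 and 4 of HCB therefore cannot hold uniformly in $\theta$ unless the smoother commutes with the covariance matrix. The pooled estimator has no such restriction.

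**Corollary 1** *Let the errors be independent stationary Ornstein–Uhlenbeck processes on an equally spaced grid. Suppose that their variances lie in a fixed compact subinterval of $(0,\infty)$ and that neighboring measurements have correlation at most $\rho_0<1$. After a change of units, Theorem 3 holds, including its exponential remainder, with constants depending only on that interval and on $\rho_0$.*

*Proof of Corollary 1:* The eigenvalues of the matrix $(\rho^{|j-l|})$ lie in the range of its spectral density, which is $[(1-\rho)/(1+\rho),(1+\rho)/(1-\rho)]$. The innovations are normal, so all the moment conditions hold. □

## 5 Size of the Risk Improvement

In this section the errors are independent $N(0,1)$. Then
$$R(U)=\sum_\alpha(8n+8d_\alpha),\qquad R(P_+)\le\sum_\alpha(8k+8d_\alpha+v_\alpha^2).$$
Let $n,N\to\infty$ with $k=o(n)$ and $\max v_\alpha=o(\sqrt n)$. Suppose that a limiting fraction $f$ of the pairs share a signal, that $d_\alpha/n$ stays bounded and bounded away from zero for the others, and that the average of $d_\alpha/n$ tends to $\rho$.

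Truncation asymptotically halves the risk for pairs that share a signal and has a negligible effect on the rest. Hence $R(U_+)/(Mn)\to8(1-f/2+\rho)$, while Theorem 3 gives $\limsup R(\tilde d)/(Mn)\le8\rho$. Table 1 shows the resulting gain.

**Table 1:** Lower bounds on the limiting risk improvement over $U_+$ for four equal clusters ($f=1/4$).

| $\rho$ | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| Improvement | 89% | 77% | 63% | 46% | 30% |

The remainder in Theorem 3 cannot decay faster than exponentially in the number of curves. The proof uses the constrained risk argument of Brown and Low (1996) with a mixture alternative, as Cai and Low (2006) did for quadratic functionals.

**Theorem 6** *Let the errors be independent $N(0,1)$, with $N\ge2$ and $n\ge32$. If $R(\delta)\le R(U)$ for all signals, then at $\mu_1=\dots=\mu_N=0$,*
$$R(\delta)\ge2Mn\,e^{-8N}.$$

*Proof of Theorem 6:* Let $\mu_2=\dots=\mu_N=0$. Give $\mu_1$ independent coordinates $\pm t$ with equal probabilities, where $nt^2=4\sqrt{Nn}$. Let $Q$ be the resulting law of the data, and $L$ its density with respect to the law under zero signals.

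Every choice of signs gives the same $d$, with $|d|^2=32Mn$ and
$$R(U)=8Mn+32(N-1)\sqrt{Nn}\le16Mn .$$
Therefore $|E_Q\delta|\ge(\sqrt{32}-4)\sqrt{Mn}\ge\sqrt{2Mn}$. On the other hand,
$$|E_Q\delta|^2\le E_0|\delta|^2\,E_0L^2,\qquad E_0L^2=\cosh^n(t^2)\le e^{nt^4/2}=e^{8N}.\qquad\square$$

Take $k\ge1$ and zero signals, where the smoother has risk at most $8k$ per pair. An estimator that never loses to $U$ can have risk $O(k)$ per pair only if $N\ge\frac18\log(n/k)-O(1)$. Under the hypotheses of Theorem 3, $N\ge C\log(n/k)$ is sufficient, even against $U_+$. The required number of curves is thus of order $\log(n/k)$.

The case $N=2$ shows that every pairwise rule dominating $U$, including those of Shao and Strawderman (1995), has risk at least of order $n$ at zero. The ratio of the risk of $\tilde d$ to that of any such rule tends to zero there as $n$, $N$ and $n/k$ grow.

## 6 Discussion

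Under Condition A, with enough curves and measurement points and a smoother of relatively few degrees of freedom, smoothing improves on the bias-corrected and truncated dissimilarities at no cost in total risk. Pooling is what makes this possible, since a rule that sees only two curves cannot remove all of the residual noise and still dominate $U$.

The results have limits. We have not evaluated $N_0$, $n_0$ or $\kappa$, and the values that the proof would give are not of practical size. Theorem 3 does not claim domination of HCB's estimator or of the Euclidean projection of $U$. Nor does it cover an Ornstein–Uhlenbeck process with fixed parameters on an ever finer grid, whose condition number is unbounded. For that model, Theorems 2 and 5 apply on every finite grid.

## A Proof of Lemma 1

We use the inequalities of Whittle (1960). For independent centered variables with $\|z_l\|_{16}\le K$, a vector $w$ and a matrix $F$,
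$$\|w'z\|_8\le C|w|,\qquad\|z'Fz-Ez'Fz\|_8\le C\{\operatorname{tr}(F'F)\}^{1/2}.$$
Fix a pair and let $e=\epsilon_i-\epsilon_j$. Then
$$\xi=2\theta'Ae+\xi^0,\qquad \xi^0=e'Ae-E\,e'Ae,$$
and $\zeta$ has the same form with $S'S$ in place of $A$. Part 1 follows from
$$|A\theta|^2\le v,\qquad|S'S\theta|^2\le p,\qquad\operatorname{tr}A^2\le n,\qquad\operatorname{tr}\{(S'S)^2\}\le k .$$

Linear and quadratic terms are uncorrelated, because the third moments vanish. Hence $|E\xi\zeta|\le C(\sqrt{vp}+\sqrt{nk})$, which gives part 2.

The term $-2\epsilon_i'A\epsilon_j$ is uncorrelated with the rest of $\xi^0$. Thus, for $k\le n/4$,
$$\operatorname{Var}\xi^0\ge4\operatorname{tr}(A\Sigma_iA\Sigma_j)\ge4\operatorname{tr}A^2\ge2n .$$
Part 3 follows from part 1 and $2\sqrt{\omega_\alpha}\ge E|\xi^0|\ge\|\xi^0\|_2^3/\|\xi^0\|_4^2$.

For part 4 we use the decomposition into independent sums of Hoeffding (1963). Divide the pairs into $N$ classes according to $i+j$ modulo $N$. Pairs in one class are disjoint. By the Marcinkiewicz–Zygmund and Minkowski inequalities, the sum over a class has $L^q$ norm at most $C(\sum_{\text{class}}\|f_\alpha\|_q^2)^{1/2}$. Add over the classes and apply the Cauchy–Schwarz inequality. □

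## B Further Details for Theorem 3

*Proof of (7).* Fix a pair, omit its subscript, and put $x=\xi+\zeta=U-d$. The second bound in (7) follows from $\|\xi-\xi^0\|_2\le C\sqrt{\kappa n}$. It remains to show that $EG_\alpha\ge2E\xi_+^2-C\sqrt\kappa\,n$.

First, $\|P_-\|_2\le C\sqrt{\kappa n}$. For $p\le\kappa n$ this follows from $P_-\le|\zeta|$, and for $p>\kappa n$ from $P_-\le\zeta^2/p$. Next we record three pointwise bounds.

- If $V\ge0$, then $V-P_-\le W\le V$, and $W=0$ when $U\le0$. Hence $G_\alpha=2Wx\ge2Vx-2P_-|x|$.
- If $V<0$, then $G_\alpha=(U_+-d)^2-(P_+-d)^2\ge-\zeta^2$. Indeed, either $U_+\le P_+\le d$ or $0<P_+-d\le\zeta$.
- If $V<0\le U$, then $W=V$ and $G_\alpha=2Vx-V^2\ge2Vx-\xi_-^2$.

Suppose $d\le\kappa n$. Then $\|\zeta\|_2\le C\sqrt{\kappa n}$, and the first two bounds give
$$G_\alpha\ge2V_+x-2P_-|x|-\zeta^2 .$$
The function $(v+\xi)_+-\xi_+$ is nondecreasing in $\xi$, so $EV_+\xi\ge E\xi_+^2$. Also
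$$|EV_+\zeta|=|E(V_+-v)\zeta|\le\|\xi\|_2\|\zeta\|_2\le C\sqrt\kappa\,n .$$
This proves the claim in this case.

Suppose $d>\kappa n$. Since $|V|\le|\xi|$ when $V<0$, the three bounds give
$$G_\alpha\ge2Vx-\xi_-^2-2P_-|x|-3(\xi^2+\zeta^2)\,1(U<0).$$
Chebyshev's inequality gives $\Pr(U<0)\le C/(\kappa^2n)$. The expectation of $(\xi^2+\zeta^2)1(U<0)$ is therefore at most $C\sqrt n/\kappa\le C\sqrt\kappa\,n$. Finally, by part 2 of Lemma 1,
$$E(2Vx-\xi_-^2)\ge2E\xi_+^2+2E\xi\zeta\ge2E\xi_+^2-C\sqrt\kappa\,n .\qquad\square$$

*The exponential bound in Step 5.* Under the exponential moment condition, the Hanson–Wright inequality (Rudelson and Vershynin 2013) states that
$$\Pr(|z'Fz-Ez'Fz|>t)\le2\exp\left\{-\frac1C\min\left(\frac{t^2}{\operatorname{tr}(F'F)},\frac t{\|F\|_{\rm op}}\right)\right\}.$$
Also $\Pr(|w'z|>t)\le2\exp\{-t^2/(C|w|^2)\}$. Hence every coordinate of $\eta$ satisfies $\Pr(|\eta_l|>t)\le4e^{-t^2/(Cn)}$ for $0\le t\le n$.

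Since $\lambda_l\le\sqrt n$, the variables $X_l=\min\{(Z_l)_+,n\}^2/n$ have tails bounded by $Ce^{-t/C}$. Since $1.25\,\omega<n^2$, the event $s>1.25\,\omega$ implies $n\sum X_l>1.25\,\omega$, while $n\sum EX_l\le1.1\,\omega$.

On that event, the sum over one of the $N$ classes of Appendix A exceeds its mean by at least $0.15\,\omega/(Nn)\ge N/C$. Each class contains at most $N/2$ independent pairs. Bernstein's inequality and a union bound give probability at most $Ne^{-N/C}$, which has the required form after a change of $C$. □

## C Proof of Theorem 4

Estimating the variances adds to $\xi_\alpha$ and $\xi^0_\alpha$ the same centered term, independent of the curves, with $L^8$ norm at most $C\sqrt n$. The term added to $\zeta_\alpha$ has $L^8$ norm at most $Ck/\sqrt n\le C\sqrt k$. These terms involve only $\hat\sigma_i^2$ and $\hat\sigma_j^2$, so Lemma 1 still holds. The variance of $\ell$ can only increase, so Theorem 2 holds as well.

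Chi-square tail bounds show that the added terms obey the tail estimate of Appendix B. In Step 4, the risk of $\hat d_\alpha$ is at least $\operatorname{Var}U_\alpha+4n^2-Cn$. Thus Theorem 3 holds with the nonrandom constant $a=1.5\,\omega$. It remains to replace $a$ by $\hat a$.

We can write
$$\xi_\alpha^0=\sigma_i^2T_i+\sigma_j^2T_j-2\sigma_i\sigma_jz_i'Az_j,\qquad T_i=z_i'Az_i-(\hat\sigma_i^2/\sigma_i^2)\operatorname{tr}A .$$
The three random factors have $L^2$ norm at most $C\sqrt n$, and their joint law does not depend on the variances. Hence $\sqrt{\omega_\alpha}$ is $C\sqrt n$-Lipschitz in $(\sigma_i^2,\sigma_j^2)\in[1,K]^2$. With part 3 of Lemma 1, this gives
$$1/C\le\hat a/a\le C,\qquad\|\hat a/a-1\|_4\le Cn^{-1/2},\qquad\Pr(\hat a<1.25\,\omega)\le2Ne^{-n/C}.$$

Replacing $a$ by $\hat a$ changes $\phi$ by at most $C|\hat a/a-1|\phi$. By (4), it changes the total loss, and the loss for each pair, by at most $C|\hat a/a-1|\,\Xi$. This affects only the constants in Steps 1 and 4.

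In Step 2, (9) and (10) give
$$\|\Xi\|_{4/3}\le C\bar\phi\,\|a+\sqrt s\,Y+Y^2\|_2+2\|a+Y^2\|_4\Pr(B)^{1/2}\le C\bar\phi\sqrt{Mn\bar s}.$$
The risk therefore changes by at most $C\bar\phi\sqrt{M\bar s}\le C\bar\phi Nn$, and (11) is preserved.

In Step 5, we add $\Pr(\hat a<1.25\,\omega)$ to $\Pr(s>1.25\,\omega)$. Since $N\le\log^2n$, this leaves both bounds intact. □
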